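# A Short Proof of the Asymptotic Optimality of HRC$_p$ Model Averaging with Missing Responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zeng, Cheng and Hu proved that heteroscedasticity-robust $C_p$ (HRC$_p$) model averaging is asymptotically optimal for varying-coefficient partially linear models with responses missing at random. We give a short proof of their theorem under a subset of their conditions. These are a smooth, correctly specified parametric selection probability bounded away from zero, bounded means and error variance, leverages that are $O(n^{-1/2})$, a full model of rank $O(n^{1/2})$, and a minimal risk that grows faster than $n^{1/2}$. The proof projects the noise onto the full model and compares the criterion at two weight vectors. It needs no uniform approximation of the risk, no error moments beyond the second, and no restriction on the number of candidate models.

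**Keywords:** model averaging; asymptotic optimality; HRC$_p$; missing data; oracle inequality

**MSC:** 62D10; 62G08; 62G20

## 1. Introduction

A model averaging rule is asymptotically optimal if the ratio of its loss to that of the best convex combination of the candidate estimators tends to one. For complete data, this property was established for the Mallows criterion in [1,2] and for the HRC$_p$ criterion in [3]. Reference [4] carried HRC$_p$ averaging over to linear models with responses missing at random (MAR). Zeng, Cheng and Hu [5] then treated the varying-coefficient partially linear model (VCPLM). Their Theorem 1 is the subject of this paper.

The proof in [5] shows that the loss and the recentered criterion both approximate the risk, uniformly over the weights. This is reduced to nine uniform estimates, numbered (A5)–(A13) there. Their verification uses Whittle's moment inequalities [6] and union bounds over pairs of models. It also relies on [3] for the estimated penalty and on [4] for the estimated selection probability. We know of no other proof of the theorem.

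Sharper analyses exist for complete data with homoscedastic errors. Reference [7] relaxed the conditions for optimality of Mallows averaging, and Reference [8] derived oracle inequalities for it, both under fourth moments. References [9,10] studied aggregation of affine estimators under Gaussian or sub-Gaussian errors. Among these, [10] is closest to our approach: it starts from the strong convexity of the criterion and then controls the remainder by chaining and peeling. These results involve the number of candidates, and they do not cover the HRC$_p$ penalty or estimated inverse probability weights.

Our observation is that the setting of [5] requires none of this machinery. The HRC$_p$ criterion is defined through a full model containing every candidate regressor. All averaged fits lie in the column space of that model, so their residual sums of squares can be compared using only the projection of the noise onto it. The squared norm of this projection is $O_p(n^{1/2})$. So is the entire penalty. Both are negligible against the minimal risk, and there is no need to show that one compensates for the other.

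The tools are classical. Lemma A1 is the basic inequality for least squares over a convex subset of a linear space, familiar from aggregation theory; see [11,12] and also [9,10]. Separating out the error due to the estimated selection probability follows [4,5]. Lemma A2 bounds that error by an elementary form of the likelihood ratio argument of [13]. Our contribution is to show that these tools suffice for the whole theorem. The only statistical result we quote is Wald's consistency theorem [14].

Section 2 describes the estimator and states the theorem, and Section 3 concludes. The proofs are in Appendix A.

## 2. Model Averaging Estimation

### 2.1. Model and Estimators

We work in the setting of [5]. Let $(y_i,\delta_i,T_i)$, $i=1,\ldots,n$, be independent and identically distributed, where $T_i=(X_i',Z_i',u_i)'$ collects the covariates and

$$y_i=\mu_i+\epsilon_i,\qquad \mu_i=X_i'\beta+Z_i'\alpha(u_i),\qquad E(\epsilon_i|T_i)=0,\qquad E(\epsilon_i^2|T_i)=\sigma^2<\infty. \tag{1}$$

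The vectors $X_i$ and $Z_i$ may be countably infinite, and $u_i\in[0,1]$. The response is observed when $\delta_i=1$ and missing when $\delta_i=0$. The MAR assumption, with a parametric selection probability, is

$$\Pr(\delta_i=1|y_i,T_i)=\pi(T_i,\eta_0)\equiv\pi_i,\qquad \eta_0\in\Theta_\eta\subset\mathbb R^k, \tag{2}$$

where $k$ is fixed. Let $\hat\eta$ be the maximum likelihood estimator based on the pairs $(\delta_i,T_i)$, and put $\hat\pi_i=\pi(T_i,\hat\eta)$. The synthetic response vectors $H_\pi$ and $H_{\hat\pi}$ have entries $\delta_iy_i/\pi_i$ and $\delta_iy_i/\hat\pi_i$.

Write $\mu=(\mu_1,\ldots,\mu_n)'$ and $\mathcal T=(T_1,\ldots,T_n)$. By (1) and (2), the entries of $\epsilon_\pi=H_\pi-\mu$ are independent with mean zero given $\mathcal T$.

There are $M$ candidate models. The regressors of the $m$th are some components of $X_i$, together with the products of some components of $Z_i$ with a B-spline basis evaluated at $u_i$. Let $P_{(m)}$ be the orthogonal projection onto the column space of its regressor matrix. For $w$ in $\mathcal W=\{w\in[0,1]^M:\sum_m w_m=1\}$, the model averaging estimator of $\mu$ is

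$$\hat\mu_{\hat\pi}(w)=P(w)H_{\hat\pi},\qquad P(w)=\sum_{m=1}^M w_mP_{(m)}.$$

### 2.2. Weight Choice Criterion and Asymptotically Optimal Property

As in Equation (11) of [5], let $M^*$ denote the full model, which contains the regressors of all the candidates. Write $P_*$ for its projection matrix and $l_*$ for its rank. The weight vector $\hat w$ is a minimizer over $\mathcal W$ of the feasible HRC$_p$ criterion

$$C_{\hat\pi}(w)=\|H_{\hat\pi}-\hat\mu_{\hat\pi}(w)\|^2+\operatorname{pen}(w), \tag{3}$$

where

$$\operatorname{pen}(w)=2\sum_{i=1}^n\hat\epsilon_{\hat\pi,i}^2P_{ii}(w),\qquad \hat\epsilon_{\hat\pi}=\sqrt{\frac{n}{n-l_*}}\,(I-P_*)H_{\hat\pi}.$$

The matrix $P(w)$ is a convex combination of orthogonal projections onto subspaces of the range of $P_*$. Hence, for all $w\in\mathcal W$ and $v\in\mathbb R^n$,

$$\operatorname{pen}(w)\ge0,\qquad P_*P(w)=P(w)=P(w)P_*,\qquad \|P(w)v\|\le\|P_*v\|. \tag{4}$$

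Define the loss, the risk with known selection probability, and the minimal risk by

$$L_{\hat\pi}(w)=\|\hat\mu_{\hat\pi}(w)-\mu\|^2,\qquad R_\pi(w)=E\{\|P(w)H_\pi-\mu\|^2\,|\,\mathcal T\},\qquad \xi_\pi=\inf_{w\in\mathcal W}R_\pi(w).$$

We use the following conditions from [5], keeping their numbering. All limits are as $n\to\infty$.

- (Condition (C.1)) The set $\Theta_\eta$ is compact, and $\eta_0$ is an interior point and the unique maximizer of $E[\delta\log\pi(T,\eta)+(1-\delta)\log\{1-\pi(T,\eta)\}]$. The function $\pi(T_i,\eta)$ is bounded below by a constant $C_\pi>0$ and is twice continuously differentiable in $\eta$. On a neighborhood of $\eta_0$, $\max_i\|\partial\pi(T_i,\eta)/\partial\eta\|=O_p(1)$.
- (Condition (C.2), second part) $\max_i|\mu_i|\le C_\mu$ for a constant $C_\mu$.
- (Condition (C.6)) $\max_m\max_iP_{(m),ii}=O(n^{-1/2})$.
- (Condition (C.7)) $n^{1/2}/\xi_\pi\to0$.
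- (Condition (C.8)) $l_*=O(n^{1/2})$.

Two conventions are implicit in [5]. One is the random sampling stated in Section 2.1. The other is that the gradient bound in (C.1) is uniform over the neighborhood, as the Taylor expansion behind Lemma A2 of [5] requires. For our proof, (C.6)–(C.8) need only hold in probability.

Reference [5] makes four further assumptions, which we do not need:

- bounded conditional error moments of order $4K$ for some integer $K\ge1$ (the first part of (C.2));
- $M\xi_\pi^{-2K}\sum_m\{R_\pi(w_m^0)\}^K\to0$, where the $w_m^0$ are the vertices of $\mathcal W$ (C.3);
- smoothness of the coefficient functions (C.4);
- upper and lower bounds on the density of $u_i$ (C.5).

**Theorem 1.** *In the model (1)–(2), assume Condition (C.1), the second part of (C.2), and (C.6)–(C.8). Then*

$$L_{\hat\pi}(\hat w)-\inf_{w\in\mathcal W}L_{\hat\pi}(w)=O_p(n^{1/2}) \tag{5}$$

*and*

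$$\frac{L_{\hat\pi}(\hat w)}{\inf_{w\in\mathcal W}L_{\hat\pi}(w)}=1+O_p\!\left(\frac{n^{1/2}}{\xi_\pi}\right)\to1\quad\text{in probability.} \tag{6}$$

In particular, the ratio tends to one under Conditions (C.1)–(C.8), which is Theorem 1 of [5]. The proof is given in Appendix A.

## 3. Conclusions

Under the conditions of [5], the asymptotic optimality of HRC$_p$ averaging follows from one deterministic inequality and crude bounds on the projected noise and the penalty. The argument also gives the rate in (6). It shows that (C.3)–(C.5) and the higher moments in (C.2) can be dropped.

The proof also shows the limits of the theorem. It uses only that the penalty is nonnegative and uniformly $O_p(n^{1/2})$, so the same conclusion holds for unpenalized least squares weights under the same conditions. A first-order advantage of the HRC$_p$ penalty must be sought outside these conditions, for example when $l_*$ is not negligible relative to $\xi_\pi$. Conditions (C.7) and (C.8) exclude that case, and we make no claim about it.

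## Appendix A

Write $L=L_{\hat\pi}$ and $e=H_{\hat\pi}-\mu$. Let $w^*$ minimize the continuous function $L$ over the compact set $\mathcal W$.

**Lemma A1.** *For every sample with $l_*<n$,*

$$L(\hat w)-L(w^*)\le4\|P_*e\|^2+2\operatorname{pen}(w^*).$$

**Proof of Lemma A1.** Put $D=L(\hat w)-L(w^*)$ and $v=\hat\mu_{\hat\pi}(\hat w)-\hat\mu_{\hat\pi}(w^*)$. The averaged fits form a convex set, and $\hat\mu_{\hat\pi}(w^*)$ is its nearest point to $\mu$. Therefore $v'\{\hat\mu_{\hat\pi}(w^*)-\mu\}\ge0$, which gives $\|v\|^2\le D$. Also, $v=P_*v$ by (4).

Expanding the square in (3), we have

$$C_{\hat\pi}(w)=\|e\|^2+L(w)-2e'\{\hat\mu_{\hat\pi}(w)-\mu\}+\operatorname{pen}(w).$$

Since $C_{\hat\pi}(\hat w)\le C_{\hat\pi}(w^*)$ and $\operatorname{pen}(\hat w)\ge0$,

$$D\le2(P_*e)'v+\operatorname{pen}(w^*)\le2\|P_*e\|^2+\tfrac12\|v\|^2+\operatorname{pen}(w^*).$$

Substituting $\|v\|^2\le D$ proves the lemma. □

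The next lemma concerns the selection probability alone. Put $S(\eta)=\sum_{i=1}^n\{\pi(T_i,\eta)-\pi_i\}^2$. Reference [5], citing [15], takes (C.1) to ensure the asymptotic normality of $\hat\eta$, so that $\hat\eta-\eta_0=O_p(n^{-1/2})$. A reader who grants this obtains $S(\hat\eta)=O_p(1)$ from the mean value theorem and may skip the lemma. We include it because (C.1) does not list a nonsingular information matrix, and we do not wish to add that assumption.

**Lemma A2.** *Under Condition (C.1), $S(\hat\eta)=O_p(\log n)$.*

**Proof of Lemma A2.** Let $p_i(\eta)=\delta_i\pi(T_i,\eta)+(1-\delta_i)\{1-\pi(T_i,\eta)\}$. We use the following case of Wald's theorem ([14], Theorem 5.14). Suppose that a criterion with values in $[-\infty,0]$ is continuous in a parameter ranging over a compact set, and that its expectation has a unique maximizer. Then maximizers of its average over an i.i.d. sample converge in probability to that point. Applied to $\log p_i(\eta)$, this gives $\hat\eta\to\eta_0$ in probability.

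For fixed $\eta$, define

$$\Lambda(\eta)=\prod_{i=1}^n\left\{\frac{p_i(\eta)+n^{-2}}{p_i(\eta_0)}\right\}^{1/2}.$$

With $a=\pi(T_i,\eta)$ and $b=\pi_i$, the mean of the $i$th factor given $\mathcal T$ is at most

$$\sqrt{ab}+\sqrt{(1-a)(1-b)}+\frac2n\le1-\frac{(\sqrt a-\sqrt b)^2}{2}+\frac2n\le\exp\left\{-\frac{(a-b)^2}{8}+\frac2n\right\}.$$

The factors are independent given $\mathcal T$, so

$$E[\Lambda(\eta)\exp\{S(\eta)/8\}]\le\exp(2). \tag{A1}$$

Let $B\subset\Theta_\eta$ be a closed ball about $\eta_0$ inside the neighborhood in (C.1). Choose a nonrandom set $\Gamma\subset B$ of $O(n^{3k})$ points such that every point of $B$ is within $n^{-3}$ of $\Gamma$. Let $\tilde\eta$ be a point of $\Gamma$ nearest to $\hat\eta$.

With probability tending to one, $\hat\eta\in B$ and all the gradients in (C.1) have norm at most $n$ on $B$. On this event, $|p_i(\tilde\eta)-p_i(\hat\eta)|\le n^{-2}$ for every $i$. Hence $\Lambda(\tilde\eta)^2\ge\prod_ip_i(\hat\eta)/p_i(\eta_0)\ge1$, and

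$$\exp\{S(\tilde\eta)/8\}\le\sum_{\eta\in\Gamma}\Lambda(\eta)\exp\{S(\eta)/8\}=O_p(n^{3k})$$

by (A1) and Markov's inequality. On the same event, $S(\hat\eta)\le2S(\tilde\eta)+2n^{-3}$. Taking logarithms in the last display completes the proof. □

**Proof of Theorem 1.** We bound the two terms in Lemma A1 and then bound $L(w^*)$ from below. By the conditional Markov inequality, a nonnegative variable is $O_p(a_n)$ whenever a conditional expectation of it is $O_p(a_n)$. Put $c=(C_\mu^2+\sigma^2)/C_\pi^2$.

*The projected noise.* Given $\mathcal T$, the entries of $\epsilon_\pi$ are independent and centered, with variances at most $E(y_i^2|T_i)/C_\pi^2\le c$. Thus

$$E(\|P_*\epsilon_\pi\|^2\,|\,\mathcal T)\le c\operatorname{tr}(P_*)=c\,l_*. \tag{A2}$$

The estimator $\hat\eta$ is a function of $\mathcal T$ and $\delta_1,\ldots,\delta_n$. By MAR, the conditional mean of $y_i^2$ given these variables is $\mu_i^2+\sigma^2$. Since $|1/\hat\pi_i-1/\pi_i|\le C_\pi^{-2}|\hat\pi_i-\pi_i|$, it follows that

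$$E(\|H_{\hat\pi}-H_\pi\|^2\,|\,\mathcal T,\delta_1,\ldots,\delta_n)\le c\,C_\pi^{-2}S(\hat\eta).$$

These two bounds, together with (C.8) and Lemma A2, give

$$\|P_*e\|^2\le2\|P_*\epsilon_\pi\|^2+2\|H_{\hat\pi}-H_\pi\|^2=O_p(n^{1/2}). \tag{A3}$$

*The penalty.* We have $\|(I-P_*)H_{\hat\pi}\|^2\le C_\pi^{-2}\sum_iy_i^2=O_p(n)$. By (C.6) and (C.8),

$$\operatorname{pen}(w^*)\le\frac{2n}{n-l_*}\Big(\max_{m,i}P_{(m),ii}\Big)\|(I-P_*)H_{\hat\pi}\|^2=O_p(n^{1/2}). \tag{A4}$$

Lemma A1, (A3) and (A4) prove (5).

*The minimal loss.* The bias–variance decomposition, (4) and (A2) give

$$\xi_\pi\le R_\pi(w)\le\|P(w)\mu-\mu\|^2+c\,l_*\qquad\text{for all }w\in\mathcal W.$$

Given $\mathcal T$, this is an inequality between nonrandom functions of $w$, so it may be evaluated at $w^*$. Now $P(w^*)\mu-\mu=\{\hat\mu_{\hat\pi}(w^*)-\mu\}-P(w^*)e$. Using (4), (A3) and (C.8), we obtain

$$\xi_\pi\le2L(w^*)+2\|P_*e\|^2+c\,l_*=2L(w^*)+O_p(n^{1/2}).$$

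By (C.7), $L(w^*)\ge\xi_\pi/3>0$ with probability tending to one. Dividing (5) by $L(w^*)$ gives (6). □
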